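# Optimal Downsampling for Oja's Algorithm on Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downsampling is a common way to run a stochastic algorithm on dependent data. For streaming PCA, recent theory suggests that it only wastes observations. We show that it can save a polynomial factor. Consider time series with mixing rate $\rho$, squared norms at most $M$, eigengap $\Delta$, and a bounded number of eigenvalues near the top. We prove that, at constant accuracy and with the best nonincreasing step sizes, Oja's algorithm with block size $h$ has worst-case sample complexity of order
$$\frac{h}{1-\rho^h}\left(\frac M\Delta+\frac{1+M\rho^h}{\Delta^2}\right).$$
For $\rho\ge1/2$, the best block size improves on $h=1$ by a factor of order $\mu/\log\mu$, where $\mu=\min(M,1/\Delta)$. No sequence of nonnegative step sizes, however large or irregular, does better by more than a constant. We also give a Gaussian autoregression on which the algorithm returns the second principal component without downsampling and the first with it.

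## 1 Introduction

Stochastic gradient methods minimize an expected loss $\mathbb E f(u,Z)$ through updates
$$u_k=u_{k-1}-\eta_k\nabla_u f(u_{k-1},z_k),$$
followed by a projection when there are constraints (Robbins and Monro, 1951). If the samples form a time series, then $u_{k-1}$ is correlated with $z_k$, and the gradient is biased. One can control this bias in the analysis (Duchi et al., 2012), or reduce it by keeping only one observation in each block of $h$.

Chen, Yang, Wang and Zhao (2018) took the second route for streaming PCA. In the rank-one case the problem is
$$v_1\in\operatorname*{argmax}_{\|u\|_2=1}u^\top\Sigma u,\qquad \Sigma=\mathbb E[z_kz_k^\top].$$
They combined the algorithm of Oja (1982) with a block size logarithmic in $1/\eta$, and analyzed it by diffusion approximation. In their experiments an intermediate block size worked best.

Kumar and Sarkar (2023) later analyzed the algorithm on the entire stream of a reversible Markov chain. Their error bound has leading term $\mathcal V/((1-\rho)\Delta^2N)$, where $\mathcal V=\|\mathbb E(z_kz_k^\top-\Sigma)^2\|_2$ and $N$ is the number of observations. This matches the matrix Bernstein bound for offline PCA. Their bound for the downsampled algorithm is worse by a factor $\log N$, and their experiments also favor using all the data.

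This leaves a basic question. *Can discarding observations help Oja's algorithm once its step sizes are tuned, and if so, how many should be discarded?* We answer it when a bounded number of leading eigenvalues are separated from the rest, as in a spiked model. Gaps among these leading eigenvalues may be small. For $\rho\ge1/2$ and $M\Delta\le1$, the sample complexities are as follows.

| Method | Order of the number of observations |
|---|---|
| Oja, all data, best nonincreasing steps | $M/((1-\rho)\Delta^2)$ |
| Oja, best block size, constant step | $\log M/((1-\rho)\Delta^2)$ |
| Oja, best of all nonnegative step sequences | $\log M/((1-\rho)\Delta^2)$ |
| Offline PCA | at most $1/((1-\rho)\Delta^2)$ |

The first three rows have matching upper and lower bounds. Proving them raises two difficulties.

- The upper bound must hold with far fewer than $M/\Delta^2$ observations. In this range the usual condition $\mathcal V\sum_k\eta_k^2\lesssim1$ can fail. We must distinguish the terms of order $\eta^2M$ that merely add noise in unimportant directions from those that reorder the leading eigenvalues.
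- The lower bound must cover every schedule. A constant-step bias calculation is not enough, since decreasing steps eventually remove the bias and large steps rule out expansions in $\eta$.

For the first difficulty, we prove that the product of the updates concentrates in Frobenius norm around a power of a deterministic matrix. The algorithm thus performs power iteration for an *effective covariance*, which differs from $\Sigma$ by $O(\eta M\rho^h/(1-\rho^h))$. For the second, we construct a chain whose update matrices have nonnegative entries. Their product can then be bounded for all step sizes at once.

Several other works are close to ours. For least squares with Markovian data, Bresler et al. (2020) show that constant-step SGD is biased and that dropping data is nearly minimax optimal. Huo et al. (2022) expand the bias of linear stochastic approximation in the step size. Ma et al. (2022) obtain better upper bounds for convex SGD with subsampling than without it. Kacham and Woodruff (2024) use repeated orthogonal vectors to defeat fixed-step Oja on an arranged stream. None of these gives a lower bound over all schedules for a stationary series.

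Our upper bound follows Jain et al. (2016) in studying moments of a matrix product applied to a random vector; see also Huang et al. (2020). For independent data with $\lambda_2\asymp\lambda_1\asymp1$ in dimension $m$, the recent sharp rates of Xu and Li (2026) require at least order $m/\Delta^2$ samples. Our spectral assumption lets us work below that scale.

**Notations:** We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$ for the spectral, nuclear and Frobenius norms, and $\sigma_i$ for singular values. The eigenvalues of $\Sigma\in\mathbb R^{m\times m}$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>m$. Throughout we fix an integer $q\ge2$, a number $0<\gamma\le1/2000$, and a sufficiently large number $\kappa$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these three.

## 2 The Bias Left by Downsampling

This section identifies the matrix whose leading eigenvector the algorithm tracks. Let $(\xi_k)$ be a stationary Markov chain with kernel $P$ and invariant law $\pi$. Let $\Pi f=\int f\,d\pi$, and let $z_k=z(\xi_k)\in\mathbb R^m$.

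**Definition 2.1 (Geometric Mixing).** The chain mixes at rate $\rho\in[0,1)$ if
$$\|P^n-\Pi\|_{L^p(\pi)\to L^p(\pi)}\le\kappa\rho^n\qquad\text{for all }n\ge1\text{ and }p\in[4/3,4].$$

**Definition 2.2 (Regular Series).** For $M\ge1$, the series is $(M,\rho)$-regular if the chain mixes at rate $\rho$, $\|z_k\|_2^2\le M$, and $\mathbb E\langle v,z_k\rangle^8\le\kappa$ for every unit vector $v$.

Since one-dimensional projections have bounded size, $M$ plays the role of an effective dimension. For a block size $h$ and a step size $\eta$, put
$$X_s=z_{sh}z_{sh}^\top,\qquad a=\rho^h,\qquad t=\frac1{1-a},\qquad \tau=\eta Mt.$$

For $J=\{j_1<\dots<j_p\}$, write $X_J=X_{j_p}\cdots X_{j_1}$, with $X_\emptyset=I$. The *connected expectation* of a function $F$ of $(\xi_{jh})_{j\in J}$ replaces every transition by its centered version $\tilde P_l=P^{lh}-\Pi$:
$$\mathbb E^c_JF=\int F(x_1,\dots,x_p)\,\pi(dx_1)\,\tilde P_{j_2-j_1}(x_1,dx_2)\cdots\tilde P_{j_p-j_{p-1}}(x_{p-1},dx_p).$$
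These quantities are the classical centered moments, or Boolean cumulants (Saulis and Statulevičius, 1991). Van Werde and Sanders (2023) use them for sums of Markovian matrices. Define the effective covariance $\Sigma_\eta$ by
$$K_l=\sum_{\{0,l\}\subset J\subset\{0,\dots,l\}}\eta^{|J|}\,\mathbb E^c_JX_J,\qquad \Sigma_\eta=\frac1\eta\sum_{l\ge0}K_l.$$

**Lemma 2.3.** For an $(M,\rho)$-regular series with $\tau\le c$, the last sum converges absolutely, and
$$\|\Sigma_\eta-\Sigma\|_2\le Ca\tau,\qquad \|\Sigma_\eta-\Sigma-\eta\Psi_h\|_2\le Ca\tau^2,$$
where $\Psi_h=\sum_{l\ge1}\big(\mathbb E[X_lX_0]-\Sigma^2\big)$.

Appendix A contains the proof. The following examples satisfy Definition 2.1.

**Example 2.4.** A *sticky series* repeats its previous observation with probability $\rho$, and otherwise draws a fresh one from $\pi$. Here $P^n-\Pi=\rho^n(I-\Pi)$, which has norm at most $2\rho^n$.

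**Example 2.5.** Suppose a reversible chain is within $\kappa\rho^n/2$ of $\pi$ in total variation after $n$ steps, from every state. The required bound then holds on $L^\infty$, on $L^1$ by duality, and on every $L^p$ by interpolation.

**Example 2.6.** Let $\xi_{k+1}=D\xi_k+\epsilon_k$ be a Gaussian vector autoregression (VAR) with invariant law $N(0,I)$ and $\|D\|_2\le\rho$. If $3\rho^n\le1$, then $P^n=OP'O$, where $O$ and $P'$ are the Gaussian kernels with coefficients $3^{-1/2}I$ and $3D^n$. By hypercontractivity (Nelson, 1973), $O$ is a contraction from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$. Also $\|P'-\Pi\|_{L^2\to L^2}\le3\rho^n$. Using the trivial bound $2$ for the remaining $n$, we obtain Definition 2.1 with constant $6$.

For a centered Gaussian series with $C_l=\mathbb E[z_lz_0^\top]$, Wick's formula gives
$$\Psi_h=\sum_{l\ge1}\big(\operatorname{tr}(C_{lh})\,C_{lh}+C_{lh}^2\big).\tag{1}$$
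The trace is the source of the problem. Autocorrelation in all the unimportant directions adds up, and then favors those leading directions that are themselves autocorrelated.

## 3 Downsampled Oja's Algorithm

We use the rank-one algorithm of Chen et al. (2018), with a random start and deterministic step sizes.

> **Algorithm 1.**
> **Input:** block size $h$ and step sizes $\eta_1,\dots,\eta_S\ge0$.
> Draw $g\sim N(0,I_m)$ independently of the data, and set $u_0=g/\|g\|_2$.
> **For** $s=1,\dots,S$: set $u_s=(I+\eta_sX_s)u_{s-1}$ and normalize it.
> **Output:** $u_S$.

The algorithm consumes $hS$ observations. Its output is parallel to $B_Sg$, where
$$B_S=(I+\eta_SX_S)\cdots(I+\eta_1X_1).$$
Its *risk* is $\mathbb E\sin^2(u_S,v_1)$. A zero step discards an observation. Arbitrary schedules with $h=1$ therefore include every periodic or irregular pattern of downsampling.

## 4 Theory

We take an integer $M\ge2$ and a gap $0<\Delta\le\Delta_0$ with $\Delta\log M\le1/4$. Here $\Delta_0$ is a sufficiently small constant. Our class of models is given by two assumptions.

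**Assumption 4.1.** The series is $(M,\rho)$-regular, and $\lambda_1-\lambda_{q+1}\ge\gamma$.

**Assumption 4.2.** We have $\lambda_1-\lambda_2\ge\Delta$ and $\log m\le1/\Delta$.

The condition on $m$ ensures that leaving a random start is not the dominant cost.

**Definition 4.3 (Sample Complexity).** Let $N_h$ be the least value of $hS$ for which some nonincreasing schedule with block size $h$ has risk at most $1/100$ throughout this class. Let $N_*$ be the least $S$ for which some arbitrary nonnegative schedule with $h=1$ does so.

Clearly $N_*\le N_h$ for every $h$.

### 4.1 Convergence by the Effective Covariance

**Theorem 4.4.** Suppose Assumption 4.1 holds and $\eta_s=\eta$. Put $A=I+\eta\Sigma_\eta$ and $\omega=S\eta^2t$. If $\tau\le c$ and $\omega\le c$, then
$$\mathbb E\|B_S-A^S\|_{\rm F}^2\le C\|A\|_2^{2S}\big(\omega+\tau+me^{-c\eta S}\big).\tag{2}$$
Moreover, for any unit vector $v$ and $\delta=\|(A/\|A\|_2)^S-vv^\top\|_2$,
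$$\mathbb E\sin^2(u_S,v)\le C\big(\delta^2+\omega+\tau+me^{-c\eta S}\big)^{1/3}.\tag{3}$$

*Proof Sketch.* The first two moments of $B_S$ satisfy renewal equations. The noise term in the second equation has norm $O(\eta^2Mt)$ in general, but only $O(\eta^2t)$ as a map from the nuclear norm to the spectral norm. The smaller bound applies in the $q$ slow directions, where errors accumulate for $S$ steps. The other directions forget errors within $O(1/\eta)$ steps. This produces $\omega$ and $\tau$, respectively. The full argument is in Appendix B.1. ∎

The accumulating term $\omega$ contains no factor of $M$. To find $v_1$, it remains to make the bias $a\tau$ smaller than $\Delta$. Appendix B.2 does this and obtains the following bound.

**Proposition 4.5.** For every $h$, a constant step size attains risk at most $1/100$ throughout the class with
$$S\lesssim t\left(\frac M\Delta+\frac{1+Ma}{\Delta^2}\right).$$

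### 4.2 Lower Bounds for Arbitrary Step Sizes

We use two sticky series. Downsampling a sticky series gives another one, with repeat probability $a$. A *run* consists of a fresh draw and the repetitions that follow it. The signs below are fair and independent.

**Model I.** Let $d=\lceil M/\Delta\rceil$. Take orthonormal vectors $e_1,e_2$ and $f_{ij}$, for $1\le i\le M-1$ and $1\le j\le d$. A fresh draw is, with equal probabilities,
$$\pm\sqrt{1+3\Delta}\,e_1\qquad\text{or}\qquad\pm\zeta,\quad \zeta=e_2+\sum_{i=1}^{M-1}f_{ij_i},$$
where the $j_i$ are independent and uniform. Thus $\zeta$ consists of one constant feature and $M-1$ one-hot categorical features, and $\|\zeta\|_2^2=M$.

**Model II.** A fresh draw is $\pm e_1$ with probability $1/1000$. Otherwise it is uniform on the sphere of radius $\sqrt M$ in a space of dimension $2000M$ orthogonal to $e_1$.

Both models belong to the class and have $v_1=e_1$ (Appendix B.3). We call a schedule *successful* if its risk is at most $1/100$ on both. Put
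$$\alpha_s=\log(1+\eta_s),\qquad\theta_s=\frac{\eta_s}{1+\eta_s},\qquad G=\sum_{s=1}^S\theta_s.$$
For a set $U$ of indices, let $\alpha(U)$ and $\theta(U)$ be the corresponding sums. We call $\theta(U)$ the *mass* of $U$. Finally, define
$$b(U)=\log\mathbb E\,M^{(n_U-1)_+},$$
where $n_U$ is a sum of independent Bernoulli$(\theta_s)$ variables over $s\in U$.

**Lemma 4.6.** In Model I, let $\varepsilon_R=1$ for runs $R$ of type $\zeta$, and $\varepsilon_R=-1$ for the other runs. With $\phi(x)=1/(1+e^{-x})$, every schedule has risk at least
$$\mathbb E\,\phi\Big(\sum_R\varepsilon_R\,\alpha(R)+\sum_{R:\,\varepsilon_R=1}b(R)-3\Delta G\Big).\tag{4}$$

The three terms are the noise, the advantage that repetition gives to the wrong direction, and the signal. The proof is in Appendix B.3. We draw two consequences.

#### 4.2.1 The Mass Must Be Spread Out

Cut the indices into consecutive *cells* of length $\ell=\lceil t/2\rceil$, appending zero steps when needed. Write
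$$n_0=\frac M\Delta+\frac1{\Delta^2}.$$

**Proposition 4.7.** A successful schedule has the following properties.

(a) $G>1/\Delta$.

(b) $\sum_{\Gamma}\theta(\Gamma)^2\le144\Delta^2G^2$, where $\Gamma$ ranges over the cells.

(c) Any family of at most $c_1n_0$ cells has total mass at most $G/4$, where $c_1>0$ is an absolute constant.

#### 4.2.2 Nearby Updates Are Costly

Group the cells into $n$ consecutive *windows* of $H\le1/\Delta$ cells each. A given window lies within a single run with probability $p=a^{H\ell-1}$.

**Proposition 4.8.** Suppose that the $i$-th window contains two disjoint sets of mass at least $x_i\ge0$ each, and that $\sum_ix_i\ge G/4$. If the schedule is successful and $p\ge C\Delta$, then
$$n\gtrsim pM/\Delta^2.$$

These propositions are proved in Appendices B.4 and B.5. Together they leave a schedule two options. If it concentrates its mass in one cell per window, it needs order $n_0$ windows. If it splits the mass within windows, it incurs the bias. This gives our main result.

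**Theorem 4.9.** For every $\rho\in[0,1)$ and $h\ge1$,
$$N_h\asymp\frac h{1-\rho^h}\left(\frac M\Delta+\frac{1+M\rho^h}{\Delta^2}\right).\tag{5}$$
Now let $\rho\ge1/2$, $\mu=\min(M,1/\Delta)$ and $h_*=\lceil\log\mu/\log(1/\rho)\rceil$. Then
$$N_*\asymp N_{h_*}\asymp\frac{\log\mu}{1-\rho}\left(\frac M\Delta+\frac1{\Delta^2}\right),\qquad\frac{N_1}{N_*}\asymp\frac\mu{\log\mu}.\tag{6}$$

The proof is in Appendix B.6. Periodic downsampling with a constant step is therefore optimal in order among all nonnegative schedules. When $M\Delta\le1$, the lower bounds use only Model I, which is a finite reversible chain. In that range they hold even for steps tuned to the true distribution.

There is no conflict with Kumar and Sarkar (2023). In Model I we have $\mathcal V\asymp M$, so their leading term predicts the correct value of $N_1$. What (6) shows is that this value can be far from the best achievable.

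### 4.3 Comparison with Offline PCA

**Corollary 4.10.** Suppose $M\Delta\le1$ and $\rho\ge1/2$. The leading eigenvector of the sample covariance has risk at most $1/100$ with $O(1/((1-\rho)\Delta^2))$ observations. Hence, in the worst case, every nonnegative schedule for Oja's algorithm loses a factor of at least $c\log M$ against offline PCA.

The proof is in Appendix B.7.

## 5 A Gaussian Example

The same bias appears in the Gaussian VAR model. Let the $m$ coordinates of $z_k$ be independent stationary Gaussian AR(1) processes with
$$\text{variances }(2+\Delta,\,2,\,1,\dots,1),\qquad\text{coefficients }(0,\tfrac12,\tfrac12,\dots,\tfrac12),\qquad\Delta=1/m.$$

**Proposition 5.1.** Let $m\to\infty$. Run $S\le m^3$ iterations with a constant step size satisfying $S\eta\Delta\to\infty$ and $S\eta^2\to0$.

(a) If $h=1$, then $\mathbb E\sin^2(u_S,e_2)\to0$.

(b) If $h=\lceil\log_2m\rceil$, then $\mathbb E\sin^2(u_S,e_1)\to0$.

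The two conditions on $\eta$ are the finite-horizon form of the Robbins–Monro conditions. They can be met as soon as $S/m^2\to\infty$. Thus downsampling finds the principal component from $m^{2+o(1)}$ observations. Without it, every such step size returns an asymptotically orthogonal vector, even after $m^3$ observations. Appendix C gives the proof.

## 6 Discussions

A block need only be long enough to make the term $M\rho^h/\Delta^2$ in (5) comparable to the other two. The order of the sample complexity falls until that point, and grows linearly afterwards. This agrees qualitatively with the intermediate optimum observed by Chen et al. (2018), although we do not claim that it explains their low-dimensional experiments.

Three questions remain open.

- Theorem 4.9 concerns constant accuracy. The upper bound holds for any fixed target risk, but we have not determined the best block size as that target tends to zero.
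- We treat one principal component. The corresponding result for a subspace of rank $r$ is not established.
- The lower bounds are worst-case statements, and Model I has ambient dimension of order $M^2/\Delta$. For Gaussian VAR models we cover only the steps in Proposition 5.1. Data-dependent steps and other update rules are also outside our lower bounds.

## A Detailed Proofs in Section 2

### A.1 A Bound on Connected Expectations

Call $\langle z_{ih},Qz_{jh}\rangle$ a *bilinear factor* if $\|Q\|_2\le1$. Call $\langle v,z_{ih}\rangle$ a *linear factor* if $\|v\|_2\le1$.

**Lemma A.1.** Let $\max J-\min J=l$. If $F$ is a product of $k$ bilinear factors and at most four linear factors, all with indices in $J$, then
$$|\mathbb E^c_JF|\le\kappa^{|J|}M^ka^l.$$

*Proof.* Integrate from the latest index to the earliest. At each stage, carry a function of the current state with values in a tensor power of $\mathbb R^m$, equipped with its Euclidean norm. It has one slot for each bilinear factor whose later index has been reached but whose earlier index has not.

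Opening a slot tensors the function with $z$, $Qz$ or $Q^\top z$. Closing it contracts that slot with $z$. Each operation multiplies the pointwise norm by at most $\sqrt M$. A bilinear factor with equal indices is bounded by $M$ directly.

Start with the constant function $1$ in $L^4(\pi)$. By Hölder's inequality, each linear factor costs $\kappa^{1/8}$ and raises the reciprocal exponent by $1/8$. The exponent therefore stays in $[4/3,4]$.

An operator on $L^p$ has the same norm on functions with values in a Euclidean space. To see this, apply the scalar bound to the inner product with a standard Gaussian vector, and average its $p$-th power. So each transition $\tilde P_j$ costs at most $\kappa a^j$. There are $|J|-1$ transitions, of total length $l$, and the claim follows. ∎

### A.2 Proof of Lemma 2.3

Put $x=\kappa\eta M$, and take $\tau$ small enough that $x\le1/(4t)$. Since $a\le e^{-1/t}$,
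$$a^l(1+x)^{2l}\le Ca\,e^{-l/(2t)}\qquad(l\ge1).\tag{7}$$
For unit vectors $v,w$, the scalar $v^\top X_Jw$ has $|J|-1$ bilinear factors and two linear factors. By Lemma A.1, the term of $K_l$ indexed by $J$ has norm at most $M^{-1}x^{|J|}a^l$. Hence, for $l\ge1$,
$$\|K_l\|_2\le M^{-1}x^2(1+x)^{l-1}a^l\le C\eta^2Ma\,e^{-l/(2t)}.\tag{8}$$
As $K_0=\eta\Sigma$, summing (8) proves convergence and the first bound.

The set $J=\{0,l\}$ contributes $\eta^2(\mathbb E[X_lX_0]-\Sigma^2)$. The larger sets together contribute at most $lx$ times the right side of (8). Summing over $l$ gives $C\eta^3M^2at^2=C\eta a\tau^2$, which proves the second bound. ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Theorem 4.4

**Step 1: A renewal equation.** This step is a discrete form of the projection method of Zwanzig (1960). Let $Y_s=Y(\xi_{sh})$ be bounded linear maps on a finite-dimensional space, with ordered products $Y_J$. Put
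$$T_n=\mathbb E[(I+Y_n)\cdots(I+Y_1)]\,T_0,\qquad L_l=\sum_{\{0,l\}\subset J\subset\{0,\dots,l\}}\mathbb E^c_JY_J.$$
Expand $T_n-T_{n-1}$ over the subsets of $\{1,\dots,n\}$ containing $n$. In each term, write every transition as $\Pi+\tilde P_j$, and cut at the latest $\Pi$, if there is one. The integral factors at that cut. By stationarity,
$$T_n-T_{n-1}=\sum_{l=0}^{n-1}L_lT_{n-1-l}.\tag{9}$$

Suppose the tails $L_{\ge i}=\sum_{l\ge i}L_l$ converge absolutely. Summation by parts turns the right side of (9) into
$$L_{\ge0}T_{n-1}-L_{\ge n}T_0-\sum_{i=1}^{n-1}L_{\ge i}(T_{n-i}-T_{n-i-1}).$$
Substituting (9) once more gives
$$T_n=(I+L_{\ge0})T_{n-1}-L_{\ge n}T_0-\sum_{l=1}^{n-1}\Big(\sum_{i=1}^lL_{\ge i}L_{l-i}\Big)T_{n-1-l}.\tag{10}$$

**Step 2: The kernel for the second moment.** Take $T_0=I$ and
$$Y_s(Q)=\eta(X_sQ+QX_s)+\eta^2X_sQX_s.$$
Then $T_n=\mathbb E[B_nB_n^\top]$, and
$$L_l(Q)=\sum_{U,V}\eta^{|U|+|V|}\,\mathbb E^c_{U\cup V}[X_UQX_V^\top],$$
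where $\{0,l\}\subset U\cup V\subset\{0,\dots,l\}$.

For a linear map $L$ on matrices, let $\|L\|_{\rm op}$ be the larger of its operator norms for the spectral and nuclear norms. Let $\|L\|_{*\to2}\le\|L\|_{\rm op}$ be its norm from the nuclear to the spectral norm.

Fix $U,V$ and put $j=|U|+|V|$. The two norms in $\|\cdot\|_{\rm op}$ are tested on the scalars
$$v^\top X_UQX_V^\top w\qquad\text{and}\qquad\langle X_Uv,QX_Vw\rangle,$$
with unit vectors $v,w$ and $\|Q\|_2\le1$. Each has $j-1$ bilinear factors and two linear factors. So the $(U,V)$ term has $\|\cdot\|_{\rm op}$ at most $M^{-1}x^ja^l$, where again $x=\kappa\eta M$.

Call the term *mixed* if both $U$ and $V$ are nonempty. Its norm $\|\cdot\|_{*\to2}$ is tested on $(v'^\top X_Uv)(w'^\top X_Vw)$ with four unit vectors. This has $j-2$ bilinear factors and four linear factors, so that norm is at most $M^{-2}x^ja^l$.

For $l\ge1$ we have $\sum_{U,V}x^j=(2x+x^2)^2(1+x)^{2(l-1)}$. By (7),
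$$\|L_0\|_{\rm op}\le C\eta,\qquad\|L_l\|_{\rm op}\le C\eta^2Me^{-l/(2t)},\qquad\|L_{\ge l}\|_{\rm op}\le C\eta\tau e^{-l/(2t)}\quad(l\ge1).$$
Since $\eta\le1/(4t)$, the last kernel in (10) satisfies
$$\sum_{l\ge1}e^{\eta l}\Big\|\sum_{i=1}^lL_{\ge i}L_{l-i}\Big\|_{\rm op}\le(C\eta\tau t)(C\eta)\le C\eta^2t.\tag{11}$$

Let $\mathcal N$ be the sum of all mixed terms over $l\ge0$. The same estimates give $\|\mathcal N\|_{\rm op}\le C\eta\tau$ and $\|\mathcal N\|_{*\to2}\le C\eta^2t$. The other terms sum to $\eta(\Sigma_\eta Q+Q\Sigma_\eta^\top)$. Hence
$$Q+L_{\ge0}(Q)=AQA^\top+\mathcal N(Q)-\eta^2\Sigma_\eta Q\Sigma_\eta^\top.$$

By Lemma 2.3 and $\gamma\le\lambda_1\le\kappa^{1/4}$, we have $\|\Sigma_\eta\|_2\le C$ and $\|A\|_2\ge1$. Put $\bar A=A/\|A\|_2$ and $\bar T_n=T_n/\|A\|_2^{2n}$. Equation (10) becomes
$$\bar T_n=\bar A\bar T_{n-1}\bar A^\top+f_n+(\mathcal E*\bar T)_n,\qquad(\mathcal E*T)_n=\sum_{l=0}^{n-1}\mathcal E_l(T_{n-1-l}),\tag{12}$$
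where, using $\eta^2t\le\eta\tau$,
$$\|f_n\|_2\le C\eta\tau e^{-\eta n},\qquad\sum_le^{\eta l}\|\mathcal E_l\|_{\rm op}\le C\eta\tau,\qquad\sum_l\|\mathcal E_l\|_{*\to2}\le C\eta^2t.\tag{13}$$

**Step 3: Slow and fast directions.** Lemma 2.3 and Assumption 4.1 give $\sigma_{q+1}(\bar A)\le e^{-\gamma\eta/4}$. The product of the top $q+1$ singular values is submultiplicative. Therefore
$$\sigma_{q+1}(\bar A^n)\le e^{-2\beta\eta n},\qquad\beta=\frac\gamma{8(q+1)}.\tag{14}$$

Let $W_n$ be a rank-$q$ truncation of the singular value decomposition of $\bar A^n$. Write
$$\bar A^nQ(\bar A^n)^\top=\mathcal U_n(Q)+\mathcal V_n(Q),\qquad\mathcal U_n(Q)=W_nQW_n^\top.$$
Then $\|\mathcal U_n(Q)\|_*\le q\|Q\|_2$ and $\|\mathcal V_n\|_{\rm op}\le2e^{-2\beta\eta n}$.

Define $T''$ recursively by
$$T''_n=\mathcal V_n(I)+\sum_{k=1}^n\mathcal V_{n-k}(r_k),\qquad r_k=f_k+(\mathcal E*T'')_k.$$
Let $y''=\max_{n\le S}e^{\beta\eta n}\|T''_n\|_2$. By (13), $\|r_k\|_2\le C\eta\tau(1+y'')e^{-\beta\eta k}$. Summing a geometric series gives $y''\le2+C\tau(1+y'')$. For small $\tau$ we conclude that
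$$\|T''_n\|_2\le Ce^{-\beta\eta n},\qquad\sum_{k\le S}\|r_k\|_2\le C\tau.$$

Unrolling (12) shows that $T'=\bar T-T''$ satisfies
$$T'_n=W_nW_n^\top+\sum_{k=1}^n\mathcal U_{n-k}(r_k)+\sum_{k=1}^n(\mathcal U_{n-k}+\mathcal V_{n-k})\big((\mathcal E*T')_k\big).$$
Let $y'=\max_{n\le S}\|T'_n\|_*$. The first sum has nuclear norm at most $C\tau$. In the second sum, the $\mathcal U$ terms contribute at most $CqS\eta^2t\,y'$, by the last bound in (13). The $\mathcal V$ terms contribute at most $C\tau y'$, by the middle bound. Thus
$$\|T'_n-W_nW_n^\top\|_*\le C\tau+C(\omega+\tau)y'.$$
As $\|W_nW_n^\top\|_*\le q$, small $\omega$ and $\tau$ force $y'\le C$. It follows that
$$\operatorname{tr}\bar T_S\le\|\bar A^S\|_{\rm F}^2+C\big(\omega+\tau+me^{-\beta\eta S}\big).\tag{15}$$

**Step 4: The first moment.** Put $\bar B_n=B_n/\|A\|_2^n$. Apply (10) with $Y_s=\eta X_s$, so that $L_l=K_l$ and $I+L_{\ge0}=A$. By (8), estimate (11) holds for this kernel in spectral norm, and $\sum_{n\ge1}\|K_{\ge n}\|_2\le C\tau$. Unrolling gives
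$$\|\mathbb E\bar B_n-\bar A^n\|_2\le C\tau+C\omega\max_{k\le S}\|\mathbb E\bar B_k\|_2\qquad(n\le S).$$
The maximum is therefore bounded, and the left side is at most $C(\omega+\tau)$.

By (14), $\|\bar A^S\|_*\le q+me^{-2\beta\eta S}$. Combining these bounds with (15) and the identity
$$\mathbb E\|\bar B_S-\bar A^S\|_{\rm F}^2=\operatorname{tr}\bar T_S-\|\bar A^S\|_{\rm F}^2-2\langle\mathbb E\bar B_S-\bar A^S,\bar A^S\rangle$$
proves (2).

**Step 5: The angle.** Since $\sigma_{q+2}(\bar A^S-vv^\top)\le\sigma_{q+1}(\bar A^S)$,
$$\|\bar A^S-vv^\top\|_{\rm F}^2\le(q+1)\delta^2+me^{-4\beta\eta S}.$$
Hence $r:=\mathbb E\|\bar B_S-vv^\top\|_{\rm F}^2\le C(\delta^2+\omega+\tau+me^{-\beta\eta S})$. Also,
$$\sin(u_S,v)\le\frac{\|(\bar B_S-vv^\top)g\|_2}{|v^\top g|}.$$
Splitting according to whether $|v^\top g|\le r^{1/3}$ gives $\mathbb E\sin^2(u_S,v)\le2r^{1/3}$. This is (3). ∎

### B.2 Proof of Proposition 4.5

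For constants $T\ge1/\beta$ and $\epsilon>0$, choose
$$\eta=\frac{\epsilon}{t\,\big(M+(1+Ma)/\Delta\big)},\qquad S=\Big\lceil\frac T{\eta\Delta}\Big\rceil.$$
Then $\tau\le\epsilon$, $a\tau\le\epsilon\Delta$ and $\omega\le2T\epsilon$. Assumption 4.2 gives $me^{-\beta\eta S}\le e^{1-\beta T}$.

By Lemma 2.3, the contractions $\bar A$ and $(I+\eta\Sigma)/(1+\eta\lambda_1)$ differ by at most $C\eta\epsilon\Delta$. Their $S$-th powers thus differ by at most $CT\epsilon$. The second power is within $e^{-T/2}$ of $v_1v_1^\top$. So (3) applies to $v=v_1$ with $\delta\le CT\epsilon+e^{-T/2}$. Taking $T$ large and then $\epsilon$ small brings the risk below any fixed positive target. ∎

### B.3 The Two Models and the Proof of Lemma 4.6

Both models mix at rate $\rho$ by Example 2.4, and both have $\|z\|_2^2\le M$.

In Model I, $\|\mathbb E\zeta\|_2^2=1+(M-1)/d\le1+\Delta$. The covariance of $\zeta$ has norm $1/d$ and annihilates $\mathbb E\zeta$. Thus
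$$\lambda_1=\frac{1+3\Delta}2,\qquad\lambda_2\le\frac{1+\Delta}2,\qquad\lambda_3=\frac1{2d}.$$
For a unit vector $v$, the variable $\langle v,\zeta\rangle$ has bounded mean. It is a sum of independent terms whose squared ranges add up to at most $4$. Hoeffding's inequality bounds its eighth moment by an absolute constant.

In Model II, $\lambda_1=1/1000$ and $\lambda_2\le1/2000$. Projections of the spherical part also have bounded eighth moments.

For small $\Delta_0$, both dimensions are at most $2M^2/\Delta\le e^{1/\Delta}$. So both models satisfy Assumptions 4.1 and 4.2.

Now consider a run $R$ whose common observation has $\|z\|_2^2=M$. Its updates multiply to $I+w_Rzz^\top$, where
$$1+w_R=\sum_{U\subset R}M^{(|U|-1)_+}\prod_{s\in U}\eta_s=e^{\alpha(R)+b(R)}.\tag{16}$$
The last equality follows on dividing by $\prod_{s\in R}(1+\eta_s)$. Note that $b\ge0$.

In Model I, $B_S$ preserves both $\operatorname{span}(e_1)$ and its orthogonal complement. Since $\log(1+(1+3\Delta)\eta_s)\le\alpha_s+3\Delta\theta_s$,
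$$\log(e_1^\top B_Se_1)\le\sum_{R:\,\varepsilon_R=-1}\alpha(R)+3\Delta G.$$
Every factor $I+w_R\zeta\zeta^\top$ has nonnegative entries, and its diagonal entry at $e_2$ is $1+w_R$. By (16),
$$\log(e_2^\top B_Se_2)\ge\sum_{R:\,\varepsilon_R=1}\big(\alpha(R)+b(R)\big).$$

Given the data, the first two coordinates of $B_Sg$ are independent centered Gaussians. The ratio $r$ of the second standard deviation to the first is at least $e_2^\top B_Se_2/e_1^\top B_Se_1$. The conditional risk is at least
$$\frac1{2\pi}\int_0^{2\pi}\frac{r^2\sin^2\psi}{\cos^2\psi+r^2\sin^2\psi}\,d\psi=\frac r{1+r}=\phi(\log r).$$
This proves (4). ∎

### B.4 Proof of Proposition 4.7

Call an interval *unbroken* if it lies within one run. A cell is unbroken with probability $a^{\ell-1}\ge1-(\ell-1)/t\ge1/2$. We will use the elementary bound
$$\mathbb P(V\ge1/4)\ge\tfrac43\big(\mathbb EV-\tfrac14\big)\qquad\text{for }0\le V\le1.\tag{17}$$
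In Model I, given the runs, $Z=\sum_R\varepsilon_R\alpha(R)$ is a sum with independent fair signs.

**(a)** If $\Delta G\le1$, then (4) is at least $\phi(-3)/2>1/100$.

**(b)** Put $\Lambda=\sum_\Gamma\theta(\Gamma)^2$. Since $\alpha_s\ge\theta_s$, the sum $\sum_R\alpha(R)^2$ is at least the sum of $\theta(\Gamma)^2$ over unbroken cells. By (17), it is at least $\Lambda/4$ with probability at least $1/3$.

Condition on runs for which this holds. Then $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so the Paley–Zygmund inequality and symmetry give $Z\ge\sqrt\Lambda/4$ with probability at least $3/32$. If $\sqrt\Lambda\ge12\Delta G$, the risk is therefore at least $\frac12\cdot\frac13\cdot\frac3{32}=\frac1{64}$, a contradiction.

**(c)** First suppose $M\Delta\le1$, so that $n_0\le2/\Delta^2$. By (b) and Cauchy–Schwarz, any $n$ cells have mass at most $12\sqrt n\,\Delta G$. This proves the claim for small $c_1$.

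Now suppose $M\Delta>1$, and use Model II. Just before a spherical run $R$, normalize the component of the iterate orthogonal to $e_1$. Let $y_R$ be its inner product with the new observation. By rotational invariance, given $g$, the runs and their types, the $y_R$ are independent and identically distributed. There is an absolute constant $c_0>0$ with $\mathbb P(y_R^2\ge c_0)\ge0.99$.

The run multiplies the squared norm of this component of the unnormalized iterate by
$$1+(2w_R+Mw_R^2)y_R^2\ge1+M\big(e^{\alpha(R)}-1\big)^2y_R^2,$$
where we used (16). If $y_R^2\ge c_0$ and $\tanh(\alpha(R)/2)\ge1/(c_0M)$, this factor is at least $e^{2\alpha(R)}$. Put $K=4/c_0$. Since $M>1/\Delta_0$, we may assume $M\ge2K$. The condition on $\tanh$ then holds whenever $\alpha(R)\ge K/M$.

Call a cell *heavy* if its mass is at least $K/M$. Suppose that the heavy cells have total mass at least $G/8$, and let $\alpha_{\rm hv}\ge G/8$ be their total $\alpha$. In the other cells $\theta_s\le1/2$, so $\alpha_s\le2\theta_s$. Therefore
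$$\sum_s\alpha_s\le\alpha_{\rm hv}+2G\le17\alpha_{\rm hv}.$$

Each heavy cell lies within a spherical run with $y_R^2\ge c_0$ with probability at least $0.49$. No run decreases the norm. By (17), the logarithmic growth of the spherical component is at least $\alpha_{\rm hv}/4$ with probability at least $0.32$.

The logarithmic growth along $e_1$ has mean $\sum_s\alpha_s/1000$. By Markov's inequality, it exceeds $\alpha_{\rm hv}/4$ with probability at most $0.068$. So, given $g$, the spherical component grows at least as much as the $e_1$ component with probability at least $1/4$. It also starts out larger with probability at least $1/2$. When both happen, $\sin^2(u_S,e_1)\ge1/2$. The risk is then at least $1/16$, a contradiction.

Thus any $n$ cells have mass at most $G/8+nK/M$. Since $n_0\le2M/\Delta<2MG$, this is at most $G/4$ when $n\le n_0/(16K)$. ∎

### B.5 Proof of Proposition 4.8

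We need two properties of $b$. For disjoint sets $U,V$, independence and the inequality $(i+j-1)_+\ge(i-1)_++(j-1)_+$ give
$$b(U\cup V)\ge b(U)+b(V).\tag{18}$$
If both sets have mass at least $x$, then also
$$b(U\cup V)\ge c\,x\min(Mx,1).\tag{19}$$
Indeed, for $x\ge1$, Jensen's inequality gives $b(U\cup V)\ge(2x-1)\log2$. For $x\le1$, we have $\mathbb P(n_{U\cup V}\ge2)\ge(1-e^{-x})^2\ge x^2/4$. Hence $b(U\cup V)\ge\log(1+Mx^2/8)\ge c\min(Mx^2,1)$, which implies (19).

The argument of $\phi$ in (4) equals
$$\sum_R\varepsilon_R\big(\alpha(R)+\tfrac12b(R)\big)+\tfrac12\sum_Rb(R)-3\Delta G.$$
Given the runs, the first sum is symmetric. A successful schedule therefore satisfies
$$\mathbb P\Big(\sum_Rb(R)\ge6\Delta G\Big)\le\frac4{100}.\tag{20}$$

Keep only the windows with $x_i\ge G/(8n)$. Their $x_i$ sum to at least $G/8$. Let $Y$ be the sum of $x_i$ over the kept windows that are unbroken. Different windows are unbroken independently, each with probability $p$. So $\mathbb EY\ge pG/8$, and Proposition 4.7(b) gives
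$$\operatorname{Var}Y\le p\sum_ix_i^2\le pH\sum_\Gamma\theta(\Gamma)^2\le144\,p\Delta G^2.$$
Since $p\ge C\Delta$, Chebyshev's inequality yields $Y\ge pG/16$ with probability at least $1/2$. On that event, (18), (19) and $G>1/\Delta$ imply
$$\sum_Rb(R)\ge c\,pG\min\Big(\frac M{n\Delta},1\Big).$$

By (20), the right side is less than $6\Delta G$. If $C$ is large, the minimum cannot equal $1$. Hence $cpM/(n\Delta)<6\Delta$, as required. ∎

### B.6 Proof of Theorem 4.9

Take $\Delta_0$ small enough that $c_1n_0\ge2$.

**Proof of (5).** Proposition 4.5 gives the upper bound. For the lower bound, consider a successful nonincreasing schedule. By Proposition 4.7(c), it has more than $c_1n_0$ cells. So $S>2\ell$ and $S\gtrsim tn_0$.

If $a\le4C\Delta$, with $C$ as in Proposition 4.8, then $Ma/\Delta^2\lesssim n_0$ and we are done. Otherwise, use windows of two cells $\Gamma_{2i-1},\Gamma_{2i}$, and put $x_i=\theta(\Gamma_{2i})$. By monotonicity, both cells have mass at least $x_i$, and
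$$2\sum_ix_i\ge G-\theta(\Gamma_1)\ge3G/4.$$
Here $p=a^{2\ell-1}\ge a/4$, and the number of windows is at most $S/\ell$. Proposition 4.8 gives $S\gtrsim tMa/\Delta^2$. Adding the two lower bounds and multiplying by $h$ proves (5).

**Proof of (6).** Note that $n_0\asymp M/(\mu\Delta^2)$. For $h=h_*$ we have $a\le1/\mu\le1/2$ and $h_*\lesssim\log\mu/(1-\rho)$. So (5) gives
$$N_*\le N_{h_*}\lesssim\frac{\log\mu}{1-\rho}\,n_0.$$

For the converse, take any successful schedule with $h=1$. Use windows of $H=\lceil\frac14\log_2\mu\rceil\le1/\Delta$ cells, and let $n=\lceil S/(H\ell)\rceil$. Since $\ell\le t$ and $\rho^t\ge1/4$ for $\rho\ge1/2$,
$$p\ge4^{-H}\ge\tfrac14\mu^{-1/2}\ge\tfrac14\sqrt\Delta\ge C\Delta.$$

Suppose $n\le c_1n_0$, and choose a cell of largest mass in each window. By Proposition 4.7(c), the chosen cells have total mass at most $G/4$.

Split each window in two by assigning its cells, one at a time, to the currently lighter part. The masses of the two parts differ by at most the largest cell mass. If $x_i$ is the smaller of the two masses, then $\sum_ix_i\ge(G-G/4)/2\ge G/4$. Proposition 4.8 now gives
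$$n\gtrsim\frac{M}{\sqrt\mu\,\Delta^2}\gtrsim n_0.$$

So $n\gtrsim n_0$ in every case. For small $\Delta_0$ this forces $n\ge2$, and therefore
$$S\ge\frac{nH\ell}2\gtrsim\frac{\log\mu}{1-\rho}\,n_0.$$
Finally, (5) gives $N_1\asymp M/((1-\rho)\Delta^2)$, which yields the ratio in (6). ∎

### B.7 Proof of Corollary 4.10

Let $F=\hat\Sigma-\Sigma$ be the error of the sample covariance from $N$ observations, and put $n=N(1-\rho)$. Let the columns of $V$ be the top $\min(q,m)$ eigenvectors of $\Sigma$. Summing covariances with the $L^2$ mixing bound gives
$$\mathbb E\|V^\top FV\|_{\rm F}^2\le\frac Cn,\qquad\mathbb E\|FV\|_{\rm F}^2\le\frac{CM}n,\qquad\mathbb E\|F\|_{\rm F}^2\le\frac{CM^2}n.$$

Let $\hat v$ be a leading unit eigenvector of $\hat\Sigma$, and let $y=\|(I-VV^\top)\hat v\|_2$. Since $\hat v^\top\hat\Sigma\hat v\ge v_1^\top\hat\Sigma v_1$,
$$\tfrac12\big(\Delta\sin^2(\hat v,v_1)+\gamma y^2\big)\le\lambda_1-\hat v^\top\Sigma\hat v\le2\|V^\top FV\|_2+2y\|FV\|_2+y^2\|F\|_2.$$
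On the event $\|F\|_2\le\gamma/4$, maximizing over $y$ gives
$$\Delta\sin^2(\hat v,v_1)\le4\|V^\top FV\|_2+8\|FV\|_2^2/\gamma.$$
Markov's inequality bounds the probability of the complementary event. Hence the risk is at most
$$C\left(\frac1{\Delta\sqrt n}+\frac M{n\Delta}+\frac{M^2}n\right).$$
When $M\Delta\le1$, a large constant multiple of $1/\Delta^2$ suffices for $n$. The comparison with Oja's algorithm follows from (6). ∎

## C Detailed Proofs in Section 5

### C.1 Proof of Proposition 5.1

The hypotheses imply
$$\eta m=\frac{S\eta^2}{S\eta\Delta}\to0,\qquad\eta m^2=S\eta\Delta\cdot\frac{m^3}S\to\infty.$$

Replace $z_k$ by $z_k\mathbf 1\{\|z_k\|_2^2\le4m\}$. A given observation changes with probability at most $e^{-cm}$. So the output is unchanged with probability tending to one.

By Example 2.6, the truncated series is $(4m,1/2)$-regular. Truncation changes $\Sigma$ and $\Psi_h$ by $O(e^{-cm})$. For $\Psi_h$, apply Cauchy–Schwarz to the lags $l\le m$, and use the geometric bounds from Lemma A.1 and (1) for larger lags. In particular, Assumption 4.1 holds for large $m$. Moreover, $\tau$, $\omega$ and $me^{-c\eta S}$ all tend to zero.

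Flipping the sign of any one coordinate preserves the chain and the truncation. Hence $\Sigma_\eta$ is diagonal. By Lemma 2.3, its first two entries tend to $2$, and the others tend uniformly to $1$.

If $h=1$, then $\operatorname{tr}C_l=m2^{-l}$. Formula (1) gives $(\Psi_1)_{11}=0$ and $(\Psi_1)_{22}=(2m+4)/3$ before truncation. By Lemma 2.3, for large $m$,
$$(\Sigma_\eta)_{22}-(\Sigma_\eta)_{11}=-\frac1m+\eta\,\frac{2m+4}3+O(\eta^2m^2+e^{-cm})\ge\Delta.$$

If $h=\lceil\log_2m\rceil$, then $a\le1/m$ and $a\tau=O(\eta)=o(\Delta)$. Therefore $(\Sigma_\eta)_{11}-(\Sigma_\eta)_{22}\ge\Delta/2$ for large $m$.

Apply (3) with $v=e_2$ in the first case and $v=e_1$ in the second. In both cases $\delta\le e^{-cS\eta\Delta}\to0$, which proves the proposition. ∎
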